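# One Identity Suffices: A Short Proof of the Teacher-Student Gap Bound for Information Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Small retrieval models are often trained to imitate the embeddings of large ones. Kim et al. (2023) support this practice with a bound on the teacher-student generalization gap, proved through two lemmas and five intermediate risks. We prove their theorem from one identity with four terms, and use no lemmas. The idea is to compare teacher and student on the true training labels, so that the distillation loss enters only once. The hypotheses are unchanged, and the coefficient of each embedding term improves from $2K$ to $K$, where $K$ bounds the embedding norms. No smaller constant multiple of $K$ is valid. The argument also covers document lists and dual-pooled cross-encoder teachers.

## 1 Introduction

Many information retrieval (IR) systems rely on a *dual-encoder* (DE), which scores a query and a document by the inner product of their embeddings (Karpukhin et al., 2020). Large encoders are expensive to serve, so one often uses *knowledge distillation* (Buciluǎ et al., 2006; Hinton et al., 2015) to transfer their quality to a small student.

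The EmbedDistill method of Kim et al. (2023) trains the student to reproduce the teacher's embeddings as well as its scores. Their main result (Theorem 3.1, stated formally as Theorem C.1) bounds the student's excess risk over the teacher in terms of the distance between the two models' embeddings. Its proof replaces the true labels by the teacher's soft labels, exchanges the encoders one at a time, and then restores the true labels. This prompts a question:

> *Does the theorem need the round trip through soft labels?*

It does not. Our contributions are as follows.

- We prove the theorem, with both embedding coefficients halved, by writing the gap as an exact sum of four terms (Sec. 3). The complete proof is the short argument in Appendix B.1.
- We show that the new constant is optimal (Proposition 3.2).
- We extend the bound to lists, the softmax loss, and dual-pooled cross-encoder teachers (Proposition 3.3).

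The tools are all standard and are credited in Sec. 4. Our contribution is an arrangement of them that removes both lemmas of the original proof.

## 2 Background

Let $\mathscr Q$ and $\mathscr D$ be the sets of queries and documents. An example is a triple $(q,d,y)\in\mathscr Q\times\mathscr D\times\{0,1\}$, with $y=1$ marking relevance. We write $\mathbb E$ for expectation under the data distribution, and $\mathbb E_n$ for the average over a training set $\mathscr S_n=\{(q_i,d_i,y_i)\}_{i\in[n]}$. For a loss $\ell$, a scorer $s:\mathscr Q\times\mathscr D\to\mathbb R$ has population and empirical risks

$$R(s)=\mathbb E\,\ell(s,y),\qquad R(s;\mathscr S_n)=\mathbb E_n\,\ell(s,y).$$

We omit the arguments $q$ and $d$ when they are clear. All functions are assumed measurable.

### 2.1 Dual-encoder models

The student has a query encoder $f\in\mathscr F$ and a document encoder $g\in\mathscr G$. The teacher's encoders are $F$ and $G$. All four take values in $\mathbb R^k$, with Euclidean norm $\|\cdot\|$. The student and teacher scores are

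$$s=f(q)^\top g(d),\qquad t=F(q)^\top G(d),$$

and the query and document misalignments are

$$R_{\mathrm{Emb},Q}=\mathbb E_n\|f(q)-F(q)\|,\qquad R_{\mathrm{Emb},D}=\mathbb E_n\|g(d)-G(d)\|.$$

### 2.2 Score-based distillation

Let $\sigma(a)=1/(1+e^{-a})$, and let $\ell$ be the binary cross-entropy (Appendix A). The distillation loss $\ell_{\rm d}(s,t)=\ell(s,\sigma(t))$ uses the teacher's probability as the label. The bound involves three further quantities:

$$
\begin{aligned}
\mathscr E_n(\mathscr F,\mathscr G)&=\sup_{f'\in\mathscr F,\,g'\in\mathscr G}\big|(\mathbb E-\mathbb E_n)\,\ell_{\rm d}(f'^\top g',t)\big| &&\text{(uniform deviation)},\\
\Delta&=R(t;\mathscr S_n)-R(t) &&\text{(teacher's deviation)},\\
r&=\sigma(t)-y &&\text{(teacher's residual)}.
\end{aligned}
$$

## 3 Teacher-student generalization gap: Comparing on the true labels

We first state the bound. The formal statement and proof are in Appendix B.1.

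**Theorem 3.1 (Gap bound, informal).** *If all embeddings have norm at most $K$, then*

$$
R(s)-R(t)\le \mathscr E_n(\mathscr F,\mathscr G)+K R_{\mathrm{Emb},Q}+K R_{\mathrm{Emb},D}+\Delta+K^2\big(\mathbb E|r|+\mathbb E_n|r|\big).\tag{1}
$$

The theorem of Kim et al. (2023) is Eq. (1) with $2K$ multiplying each misalignment. Misalignments are nonnegative, so Eq. (1) implies it.

**What becomes simpler.** The original proof follows the chain

$$
R(s)\to\mathbb E\,\ell_{\rm d}(s,t)\to\mathbb E_n\ell_{\rm d}(s,t)\to\mathbb E_n\ell_{\rm d}(f^\top G,t)\to\mathbb E_n\ell_{\rm d}(t,t)\to R(t;\mathscr S_n)\to R(t).
$$

Its first step is their Lemma C.3. The third, fourth and fifth steps are separate computations that make up their Lemma C.2. We follow

$$
R(s)\to R(s;\mathscr S_n)\to R(t;\mathscr S_n)\to R(t),
$$

and substitute $\ell(s,y)=\ell_{\rm d}(s,t)+rs$ in the first step. The hybrid model $f^\top G$ and the self-distillation loss $\ell_{\rm d}(t,t)$ never appear.

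| | Kim et al. (2023) | This paper |
|---|---|---|
| Auxiliary lemmas | 2 | 0 |
| Conversions between true and soft labels | 2 | 1 |
| Lipschitz estimates | 2 | 1 |
| Coefficient of each misalignment | $2K$ | $K$ |

The original factor of 2 comes from bounding the slopes of the linear and softplus parts of the loss separately. These slopes have opposite signs, so the whole loss is 1-Lipschitz.

**What the residual terms mean.** In the original proof, $K^2\mathbb E|r|$ and $K^2\mathbb E_n|r|$ pay for two different label conversions. In ours, they jointly bound one sampling error, $(\mathbb E-\mathbb E_n)[rs]$, which can be much smaller. For fixed models and an i.i.d. sample, this error has mean zero and variance $\operatorname{Var}(rs)/n\le K^4/n$, while the two terms together converge to $2K^2\mathbb E|r|>0$.

The embedding coefficients, by contrast, cannot be lowered by a further constant factor (Appendix B.2).

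**Proposition 3.2.** *Fix $c<1$. If either misalignment coefficient in Eq. (1) is replaced by $cK$, then the resulting bound has a counterexample for every sufficiently large $K$.*

Kim et al. remark, without details, that their analysis extends to several documents per query and to cross-encoder teachers. With our proof this takes only vector notation (Appendix B.3).

**Proposition 3.3 (Lists and cross-encoders, informal).** *Eq. (1) holds for document lists, with misalignments and absolute residuals summed over each list. The loss may be one-vs-all cross-entropy, or softmax cross-entropy with one relevant document per list. The teacher's two embeddings may each depend on both the query and the document.*

## 4 Related work

**Gap bounds for IR.** The closest work is Kim et al. (2023), to whom the setting and the form of the bound are due. Their proof already uses the softplus form of the loss, its linearity in the label, Lipschitz continuity and Cauchy–Schwarz. Kim et al. (2024) combine embedding matching with a unified retrieval and ranking model.

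Huang et al. (2024, Proposition 3.2) adapt the 2023 analysis to a student that shares the teacher's document encoder. They bound the student's risk by the teacher's empirical risk plus $2KR_{\mathrm{Emb},Q}$ and an entropy integral. Like our decomposition, their statement compares the models on the true labels. It does not involve $\mathscr E_n$ or allow document misalignment, so it is a different statement from Eq. (1).

**Statistical analyses of distillation.** Menon et al. (2020) use linearity in the label to control the bias of the distilled risk. Dao et al. (2021) correct the distillation loss by a term that is bilinear in the student's score and the teacher's residual. Our $rs$ is a term of this kind. Comparing two population risks through their empirical counterparts is a textbook device (see, e.g., Bousquet et al., 2004). Our proofs invoke no result from these works.

## 5 Conclusion

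The teacher-student gap bound follows from one exact identity once the two models are compared on the true labels. The shorter proof gives the optimal constant on the embedding terms and traces both residual terms to a single sampling error.

**Limitations.** Like the original, the bound concerns cross-entropy risk rather than ranking metrics. Proposition 3.2 concerns a constant valid for all $K$, and does not rule out an improvement at a fixed $K$. We do not revisit the separate covering-number estimate of $\mathscr E_n$ by Kim et al. (2023). We know of no earlier simplification of their proof, though we have not examined the appendices of Kim et al. (2024) or Huang et al. (2024).

## References

- O. Bousquet, S. Boucheron, and G. Lugosi. Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*, pages 169–207. Springer, 2004.
- C. Buciluǎ, R. Caruana, and A. Niculescu-Mizil. Model compression. In *KDD*, 2006.
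- T. Dao, G. M. Kamath, V. Syrgkanis, and L. Mackey. Knowledge distillation as semiparametric inference. In *ICLR*, 2021. arXiv:2104.09732.
- G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- S. Huang, C. Zhang, Y. Wu, et al. ScalingNote: Scaling up retrievers with large language models for real-world dense retrieval. arXiv:2411.15766, 2024.
- V. Karpukhin, B. Oğuz, S. Min, et al. Dense passage retrieval for open-domain question answering. In *EMNLP*, 2020.
- S. Kim, A. S. Rawat, M. Zaheer, S. Jayasumana, V. Sadhanala, W. Jitkrittum, A. K. Menon, R. Fergus, and S. Kumar. EmbedDistill: A geometric knowledge distillation for information retrieval. arXiv:2301.12005, 2023.
- S. Kim, A. S. Rawat, M. Zaheer, et al. USTAD: Unified single-model training achieving diverse scores for information retrieval. In *ICML*, PMLR 235:24486–24508, 2024.
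- A. K. Menon, A. S. Rawat, S. J. Reddi, S. Kim, and S. Kumar. Why distillation helps: A statistical perspective. arXiv:2005.10419, 2020.

## A Loss functions

For scores $a,b\in\mathbb R$ and a label $u\in[0,1]$, the binary cross-entropy and its distillation version are

$$
\begin{aligned}
\ell(a,u)&=-u\log\sigma(a)-(1-u)\log(1-\sigma(a))=\log(1+e^a)-ua,\\
\ell_{\rm d}(a,b)&=\ell(a,\sigma(b)).
\end{aligned}\tag{2}
$$

## B Formal statements and proofs for Section 3

### B.1 The gap bound

**Theorem B.1 (Formal version of Theorem 3.1).** *Let $\ell$ and $\ell_{\rm d}$ be as in Eq. (2). Fix any data distribution and any training set $\mathscr S_n$. Let $f\in\mathscr F$, $g\in\mathscr G$, $F$ and $G$ take values in $\{v\in\mathbb R^k:\|v\|\le K\}$. Then, in the notation of Sec. 2,*

$$
R(s)-R(t)\le \mathscr E_n(\mathscr F,\mathscr G)+K^2\big(\mathbb E|r|+\mathbb E_n|r|\big)+K\big(R_{\mathrm{Emb},Q}+R_{\mathrm{Emb},D}\big)+\Delta .
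$$

*Proof.* Eq. (2) gives $\ell(s,y)=\ell_{\rm d}(s,t)+rs$. Adding and subtracting the two empirical risks, we get

$$
R(s)-R(t)=\underbrace{(\mathbb E-\mathbb E_n)\,\ell_{\rm d}(s,t)+(\mathbb E-\mathbb E_n)[rs]}_{=\,R(s)-R(s;\mathscr S_n)}+\mathbb E_n\big[\ell(s,y)-\ell(t,y)\big]+\Delta.\tag{3}
$$

The first term is at most $\mathscr E_n(\mathscr F,\mathscr G)$ by definition. The second is at most $K^2(\mathbb E|r|+\mathbb E_n|r|)$, because $|s|\le\|f\|\|g\|\le K^2$. For the third, $\partial_a\ell(a,y)=\sigma(a)-y$ lies in $[-1,1]$, so

$$
\ell(s,y)-\ell(t,y)\le|s-t|=\big|(f-F)^\top g+F^\top(g-G)\big|\le K\|f-F\|+K\|g-G\|.\tag{4}
$$

Averaging Eq. (4) over $\mathscr S_n$ finishes the proof. ∎

The proof is deterministic, so both models may depend on $\mathscr S_n$. The display in Theorem C.1 of Kim et al. (2023) omits $\ell$ inside the two expectations on its left side. We read them as the risks $R(s)$ and $R(t)$, as their own annotation, Theorem 3.1 and proof do.

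### B.2 Optimality of the constant

*Proof of Proposition 3.2.* Let $k=1$ and $K\ge1$. Concentrate the distribution and the training set on one example with $y=1$, and take the constant encoders

$$f=-K,\qquad F=1,\qquad g=G=K.$$

Then $s=-K^2$ and $t=K$. We have $\mathscr E_n=\Delta=R_{\mathrm{Emb},D}=0$, $R_{\mathrm{Emb},Q}=K+1$, and $|r|=\sigma(-K)\le e^{-K}$. The gap is

$$R(s)-R(t)=\log(1+e^{K^2})-\log(1+e^{-K})\ge K^2-e^{-K}.$$

With coefficient $cK$ on $R_{\mathrm{Emb},Q}$, Eq. (1) would therefore give

$$K^2-e^{-K}\le cK(K+1)+2K^2e^{-K}.$$

After division by $K^2$, the left side tends to $1$ and the right side to $c$ as $K\to\infty$. So the inequality fails for all large $K$. Exchanging the roles of queries and documents handles $R_{\mathrm{Emb},D}$. ∎

### B.3 Lists and cross-encoder teachers

An example is now $(q,d_1,\dots,d_L,\mathbf y)$ with $\mathbf y\in\{0,1\}^L$. For $\mathbf a,\mathbf b\in\mathbb R^L$, set

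$$\ell(\mathbf a,\mathbf u)=\Phi(\mathbf a)-\mathbf u^\top\mathbf a,\qquad \ell_{\rm d}(\mathbf a,\mathbf b)=\ell(\mathbf a,\nabla\Phi(\mathbf b)).$$

The choice $\Phi(\mathbf a)=\sum_j\log(1+e^{a_j})$ gives the one-vs-all losses. The choice $\Phi(\mathbf a)=\log\sum_je^{a_j}$ gives the softmax losses when each list has exactly one relevant document. In both cases $\nabla\Phi$ takes values in $[0,1]^L$. Define $R$, $\mathscr E_n$ and $\Delta$ as in Sec. 2, using these losses.

**Proposition B.2 (Formal version of Proposition 3.3).** *Let $s_j=f(q)^\top g(d_j)$ with $f\in\mathscr F$ and $g\in\mathscr G$. Let $t_j=F_j^\top G_j$, where $F_j=F(q,d_j)$ and $G_j=G(q,d_j)$. Suppose all embeddings lie in $\mathbb R^k$ and have norm at most $K$. For either choice of $\Phi$, with $\mathbf r=\nabla\Phi(\mathbf t)-\mathbf y$,*

$$
\begin{aligned}
R(\mathbf s)-R(\mathbf t)\le{}&\mathscr E_n(\mathscr F,\mathscr G)+K^2\big(\mathbb E\|\mathbf r\|_1+\mathbb E_n\|\mathbf r\|_1\big)\\
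&+K\,\mathbb E_n\sum_{j=1}^L\big(\|f(q)-F_j\|+\|g(d_j)-G_j\|\big)+\Delta.
\end{aligned}
$$

*Proof.* Since $\ell(\mathbf s,\mathbf y)=\ell_{\rm d}(\mathbf s,\mathbf t)+\mathbf r^\top\mathbf s$, Eq. (3) holds with $\mathbf r^\top\mathbf s$ in place of $rs$. Its first term is at most $\mathscr E_n(\mathscr F,\mathscr G)$. For the second, use $|\mathbf r^\top\mathbf s|\le K^2\|\mathbf r\|_1$. For the third, each coordinate of $\nabla_{\mathbf a}\ell(\mathbf a,\mathbf y)=\nabla\Phi(\mathbf a)-\mathbf y$ lies in $[-1,1]$. The mean value theorem gives $\ell(\mathbf s,\mathbf y)-\ell(\mathbf t,\mathbf y)\le\sum_j|s_j-t_j|$, and each summand is bounded as in Eq. (4). ∎
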